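# Limiting Behaviour of the Information in Poisson–Dirichlet and Generalised Poisson–Dirichlet Frequency Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find how much the "frequency of frequencies" vector of a sample of size $n$ reveals about the population it came from. The population may have any law absolutely continuous with respect to Kingman's $\mathrm{PD}_\alpha$, $0<\alpha<1$. This covers the two parameter law $\mathrm{PD}(\alpha,\theta)$ and the trimmed law $\mathrm{PD}_\alpha^{(r)}$. The log likelihood ratio of the realised population against the sampling formula is almost surely asymptotic to $c_\alpha K_n^{1/(1+2\alpha)}$, where $K_n$ is the number of species observed and $c_\alpha$ is an integral of an information rate. When only $K_n$ and the first $J$ components are kept, it is asymptotic to $\zeta(3/2)\sqrt{J/(4\pi)}$ throughout the range $\log^2n\ll J\ll n^{2\alpha/(1+2\alpha)}$, whatever the parameters. One formula, valid uniformly for $J\gg\log^2 n$, joins the two regimes. For $\mathrm{PD}(\theta)$ the log likelihood ratio of the whole vector is asymptotically normal about $(\theta/4)\log^2n$.

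## 1. Introduction

Kingman (1975) obtained random probability vectors by putting the jumps of a subordinator in decreasing order and dividing by their total. The gamma subordinator leads to $\mathrm{PD}(\theta)$ and the sampling formula of Ewens (1972). The stable subordinator of index $\alpha\in(0,1)$ leads to $\mathrm{PD}_\alpha$. The latter has been extended to the family $\mathrm{PD}(\alpha,\theta)$ of Pitman & Yor (1997) and, by removal of large jumps, to the family $\mathrm{PD}_\alpha^{(r)}$ of Ipsen & Maller (2017).

Let $\mathbf p=(p_1,p_2,\ldots)$ have one of these laws, and draw individuals independently from a population with species frequencies $\mathbf p$. Among the first $n$ individuals, let $M_{jn}$ count the species seen exactly $j$ times and let $K_n$ count all species seen. Maller & Shemehsavar (2023), with model fitting in view, found the limiting distribution of
$$\mathbf Z_{nJ}=(M_{1n},\ldots,M_{Jn},K_n)$$
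for fixed $J$ in each of the four models.

Such a distribution is an average over populations, while data come from a single population. Two questions follow. How much does the spectrum tell us about that population? And how large must $J$ be for $\mathbf Z_{nJ}$ to retain what it tells?

Write $f(\cdot\mid\mathbf p)$ and $f(\cdot)$ for the conditional and unconditional mass functions of $\mathbf Z_{nJ}$, and put
$$\Lambda_{nJ}=\log\frac{f(\mathbf Z_{nJ}\mid\mathbf p)}{f(\mathbf Z_{nJ})},\qquad \Lambda_n=\Lambda_{nn}. \tag{1.1}$$
This is also the log ratio of posterior to prior at the true population. Its mean is the mutual information between $\mathbf p$ and $\mathbf Z_{nJ}$. In a regular model with $d$ parameters the corresponding quantity is about $(d/2)\log n$ (Clarke & Barron 1990). Here the parameter is infinite dimensional, and the numerator is a sum over all matchings of observed species to population species.

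Section 2 gives the main result, the almost sure first order behaviour of $\Lambda_{nJ}$ for $0<\alpha<1$, uniformly over $J\gg\log^2n$. Within that range, truncation at $J$ loses a negligible fraction of the information exactly when $J\gg n^{2\alpha/(1+2\alpha)}$. Well below that level the leading term depends on $J$ alone. Section 3 proves the underlying limit for Poisson sampling. Section 4 treats $\mathrm{PD}(\theta)$ and gives an optimality property of Pitman's prediction rule. Section 5 finds how many populations a spectrum can tell apart. Earlier work is discussed in Section 6, and four lemmas are proved in an appendix.

## 2. Limiting Behaviour of $\Lambda_{nJ}$ as $n\to\infty$

Fix $\alpha\in(0,1)$ and set $\beta=1+2\alpha$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, and put $\Delta_i=\Gamma_i^{-1/\alpha}$ and $T=\sum_i\Delta_i$. Then $\mathrm{PD}_\alpha$ is the law of $(\Delta_i/T)$. Since $ip_i^\alpha\to T^{-\alpha}$, the vector $\mathbf p$ determines $\Delta=(\Delta_i)$. Also (Pitman 2006, Chapter 3)
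$$K_n/n^\alpha\to S:=\Gamma(1-\alpha)T^{-\alpha}\quad\text{a.s.} \tag{2.1}$$

Our assumption is that
$$\text{the law of }\mathbf p\text{ has a density }\omega\text{ with respect to }\mathrm{PD}_\alpha. \tag{2.2}$$
For statements about means we also assume, with $\mathbb E_0$ denoting expectation under $\mathrm{PD}_\alpha$, that
$$\mathbb E_0\,\omega^{1+\delta}<\infty\quad\text{for some }\delta>0. \tag{2.3}$$

Both conditions hold for $\mathrm{PD}(\alpha,\theta)$, $\theta>-\alpha$, where $\omega\propto T^{-\theta}$. They also hold for $\mathrm{PD}_\alpha^{(r)}$, $r>0$. That law is obtained by normalising $(G+\Gamma_i)^{-1/\alpha}$, with $G$ an independent Gamma$(r)$ variable, so $\omega=\Gamma_1^r/\Gamma(r+1)$.

The limit involves one function, which is free of all the parameters. Let $X$ be a Poisson process of rate $\rho$ on $\mathbb R$. Move its points by independent standard normal amounts and forget which point went where, obtaining a point process $X'$. With $I$ denoting mutual information, let
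$$v_L(\rho)=I\big(X\cap(0,L];\,X'\cap(0,L]\big),\qquad \iota(\rho)=\lim_{L\to\infty}\frac{v_L(\rho)}L=\sup_{L>0}\frac{v_L(\rho)}L. \tag{2.4}$$
The limit exists because the independence of $X$ on disjoint intervals makes $v_L$ superadditive in $L$. The following lemma is proved in the appendix.

**Lemma 2.1.** *The function $\iota$ is finite, positive and continuous on $(0,\infty)$, and is $O(\rho\log(1/\rho))$ as $\rho\downarrow0$. Moreover*
$$\iota(\infty):=\lim_{\rho\to\infty}\iota(\rho)=\frac{\zeta(3/2)}{4\sqrt\pi}.$$

Define
$$F(\ell,R)=\int_0^R\iota\big((\ell/s)^\beta\big)\,ds,\qquad \ell_n=2\Big(\frac{\alpha K_n}{\Gamma(1-\alpha)}\Big)^{1/\beta},\qquad c_\alpha=2\Big(\frac{\alpha}{\Gamma(1-\alpha)}\Big)^{1/\beta}F(1,\infty).$$
Lemma 2.1 shows that $0<c_\alpha<\infty$.

**Theorem 2.1.** *Assume (2.2), and let $J_n\le n$ satisfy $J_n/\log^2n\to\infty$. Then, almost surely,*
$$\max_{J_n\le J\le n}\Big|\frac{\Lambda_{nJ}}{F(\ell_n,2\sqrt J)}-1\Big|\to0. \tag{2.5}$$
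*In particular the following hold almost surely.*

*(i) $\Lambda_n/n^{\alpha/\beta}\to c_\alpha S^{1/\beta}$. Equivalently, $\Lambda_n\sim c_\alpha K_n^{1/(1+2\alpha)}$.*

*(ii) If $J_n=o(n^{2\alpha/\beta})$, then*
$$\frac{\Lambda_{nJ_n}}{\sqrt{J_n}}\to\frac{\zeta(3/2)}{2\sqrt\pi}=0.7369\ldots$$

*(iii) The ratio $\Lambda_{nJ_n}/\Lambda_n$ tends to $1$ if and only if $J_n/n^{2\alpha/\beta}\to\infty$, and to $0$ if and only if $J_n/n^{2\alpha/\beta}\to0$.*

*If (2.3) also holds, the convergence in (i) and (ii) takes place in mean as well.*

**Remark.** The scales have a simple interpretation. The number of species whose count lies within one standard deviation of $j$ is of order $K_nj^{-\alpha-1/2}$, and this is of order 1 when $j\asymp n^{2\alpha/\beta}$. Above that level, species are resolved one at a time but are few. Below it they are numerous, but only their smoothed density fluctuations can be seen. Theorem 2.1 places almost all of the information at the transition.

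We use the following notation in the proofs. For random elements $U,V$, let $\lambda(U;V)$ be the log density of their joint law with respect to the product of the marginals, evaluated at $(U,V)$. Thus $I(U;V)=\mathbb E\lambda(U;V)$. Conditional versions are written $\lambda(U;V\mid N)$. If $d\mathbb P=e^\lambda d\mathbb Q$ and $g\ge0$, then
$$\mathbb E_{\mathbb P}(ge^{-\lambda})\le\mathbb E_{\mathbb Q}\,g. \tag{2.6}$$
In particular $\mathbb Ee^{-\lambda(U;V)}\le1$. Similarly, a discrete variable $W$ with mass function $f_W$ satisfies
$$\mathbb P\big(g(W)>zf_W(W)\big)\le z^{-1}\sum_xg(x). \tag{2.7}$$
Constants $c,C$ may depend on $\alpha$ and may change from line to line.

**Proof of Theorem 2.1:** We compare with Poisson sampling. For $t>0$, give species $i$ an independent Poisson$(t\Delta_i)$ count. Let $\mathbf Y=(Y_1,\ldots,Y_J)$ record how many species receive each of the counts $1,\ldots,J$. Denote this model by $\mathbb P_t$, and the mass functions of $\mathbf Y$ by $f_t(\cdot\mid\Delta)$ and $f_t(\cdot)$. Put
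$$\lambda_t(\Delta,\mathbf y)=\log\frac{f_t(\mathbf y\mid\Delta)}{f_t(\mathbf y)},\qquad \ell=\ell(t)=2(\alpha t^\alpha)^{1/\beta},\qquad R=2\sqrt J,\qquad w=\min(\ell,R).$$
The next lemma, in which $\lambda_t=\lambda_t(\Delta,\mathbf Y)$, is proved in Section 3.

**Lemma 2.2.** *(i) For each $\varepsilon>0$ there is a $c>0$ such that, whenever $w\ge1/c$,*
$$\mathbb P_t\big(|\lambda_t-F(\ell,R)|>\varepsilon w\big)\le e^{-cw}.$$
*(ii) There are $c,C>0$ such that $\mathbb E_te^{c\lambda_t}\le e^{C(1+w)}$ for all $t$ and $J$.*

First take $\omega=1$, and write $\mathbf Z_{nJ}=\mathbf Z=(\mathbf M,K_n)$. Let $\tau$ be the least number of the form $(1+1/n)^l$, $l\in\mathbb Z$, for which $\tau T\ge n$. Then $n\le\tau T<n+1$. Let $\mathcal T$ be the set of grid points with $|l|\le n^2$, so that $|\mathcal T|\le3n^2$. Since $T^{\alpha/2}$ and $1/T$ have finite means, $\mathbb P(\tau\notin\mathcal T)$ decays exponentially in $n$.

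Given $\Delta$, the total count under $\mathbb P_t$ is Poisson$(tT)$, and conditioning it to equal $n$ gives a sample of size $n$. For $t=\tau$ the conditioning event has probability at least $e^{-2}n^{-1/2}$. Hence
$$\mathbb P(\mathbf M=\mathbf m\mid\Delta)\le e^2\sqrt n\,f_\tau(\mathbf m\mid\Delta). \tag{2.8}$$
It follows that, for any measurable sets $E_t$,
$$\mathbb P\big((\Delta,\mathbf M)\in E_\tau,\ \tau\in\mathcal T\big)\le e^2\sqrt n\sum_{t\in\mathcal T}\mathbb P_t\big((\Delta,\mathbf Y)\in E_t\big). \tag{2.9}$$

We claim that for each $D>0$, outside an event of probability $O(n^{-D})$ uniformly in $J$,
$$|\Lambda_{nJ}-\lambda_\tau(\Delta,\mathbf M)|\le C_D\log n. \tag{2.10}$$

For the numerators, (2.8) gives $f(\mathbf Z\mid\mathbf p)\le e^2\sqrt nf_\tau(\mathbf M\mid\Delta)$. Since $K_n$ takes at most $n$ values, (2.7) applied conditionally on $\Delta$ gives $f_\tau(\mathbf M\mid\Delta)\le n^{D+1}f(\mathbf Z\mid\mathbf p)$, except with probability at most $n^{-D}$.

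For the denominators, let $\bar f$ be the joint mass function of $(\mathbf Z,\tau)$. For $\mathbf z=(\mathbf m,k)$ we have $\bar f(\mathbf z,t)\le f(\mathbf z)$ and, by (2.8), $\bar f(\mathbf z,t)\le e^2\sqrt nf_t(\mathbf m)$. Summed over $\mathbf z$ and $t\in\mathcal T$, each of $f(\mathbf z)$ and $f_t(\mathbf m)$ has total at most $3n^3$. So (2.7) gives the reverse inequalities up to a factor $n^{D+3}$, except with probability $O(n^{-D})$. This proves (2.10).

Let $w_n=\min(2\sqrt{J_n},\log^2n)$, so that $w_n/\log n\to\infty$. In (2.9), take $E_t$ to be the event in Lemma 2.2(i) when $w\ge w_n$, and empty otherwise. The resulting bound is smaller than every power of $1/n$. By (2.1), $\ell(\tau)/\ell_n\to1$ a.s., and $\ell(\tau)\ge w_n$ eventually. Now sum over $J\le n$, take $D=3$ in (2.10), and apply the Borel–Cantelli lemma. Almost surely,
$$\Lambda_{nJ}=F(\ell(\tau),R)+o\big(\min(\ell(\tau),R)\big)$$
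uniformly in $J_n\le J\le n$.

We have $F(\ell,R)=\ell F(1,R/\ell)$. By Lemma 2.1, $F(1,a)$ is continuous and strictly increasing, is asymptotic to $\iota(\infty)a$ at $0$, and has a finite limit at $\infty$. Therefore $F(\ell,R)\asymp\min(\ell,R)$, and $F(\ell',R)/F(\ell,R)\to1$ uniformly in $R$ as $\ell'/\ell\to1$. This gives (2.5) for $\mathrm{PD}_\alpha$.

For general $\omega$, the only change in (1.1) is the subtraction of $\log\mathbb E_0(\omega\mid\mathbf Z)$. The event $\mathbb E_0(\omega\mid\mathbf Z)>n^D$ has probability at most $n^{-D}$ under $\mathrm{PD}_\alpha$. The event $\mathbb E_0(\omega\mid\mathbf Z)<n^{-D}$ has probability at most $n^{-D}$ under the new law. By Borel–Cantelli and absolute continuity, the change is a.s. $O(\log n)$ uniformly in $J$. So (2.5) holds in general, and (i)–(iii) follow from (2.1) and the properties of $F$.

Finally assume (2.3). Combine Lemma 2.2(ii) and Markov's inequality with (2.9), (2.10) and the preceding paragraph. Taking $D$ large and changing measure by Hölder's inequality, we get
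$$\Lambda_{nJ}\le C\min\big(\sqrt J,\ n^{\alpha/\beta}S^{1/\beta}\big)+C_D\log n$$
outside an event of probability $O(n^{-4})$ under the new law.

On that event use $\Lambda_{nJ}\le-\log f(\mathbf Z)$. This has second moment $O(n^2)$, because $\mathbf Z$ takes at most $2^n$ values, so the event contributes $o(1)$ to $\mathbb E\Lambda_{nJ}^+$. Also $\mathbb Ee^{-\Lambda_{nJ}}\le1$. Lastly $\mathbb ES^{1/\beta}<\infty$, since $S$ has all positive moments under $\mathrm{PD}_\alpha$. The normed variables in (i) and (ii) are therefore uniformly integrable. □

## 3. Large Sample Limit for the Poisson Model

In this section we prove Lemma 2.2 by cutting the range of counts into blocks. The number of species in a block is unbounded, so the error made at each cut must be bounded independently of that number. Part (iii) of the next lemma achieves this.

Let $\gamma$ be the law of a pair whose density with respect to the product of its marginals is square integrable. Write $1=\sigma_0\ge\sigma_1\ge\cdots$ for the singular values of this kernel, and put
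$$\mathcal D(\gamma)=\prod_{i\ge1}(1-\sigma_i^2)^{-1}.$$
If the density is strictly positive then $\sigma_1<1$, since otherwise a nonconstant function of one coordinate would equal a function of the other. Take $k$ independent pairs with law $\gamma$. Let $U_k$ and $V_k$ be the unordered collections of their first and second coordinates, and put $I_k(\gamma)=I(U_k;V_k)$. Let $h_d$ denote the complete homogeneous symmetric function of degree $d$.

**Lemma 3.1.** *(i) We have*
$$\mathbb Ee^{\lambda(U_k;V_k)}=\sum_{d=0}^kh_d(\sigma_1^2,\sigma_2^2,\ldots)\le\min\Big\{\mathcal D(\gamma),\ \Big(\sum_{i\ge0}\sigma_i^2\Big)^k\Big\}.$$

*(ii) Take a Poisson process of pairs with intensity $\nu$. Let $U$ be the process of first coordinates lying in a set $E$, and $V$ that of second coordinates lying in a set $E'$, with $\sigma$-finite intensities $\nu_1,\nu_2$. Suppose that on $E\times E'$ the measure $\nu$ has a square integrable density with respect to $\nu_1\otimes\nu_2$, with singular values $1>\sigma_1\ge\sigma_2\ge\cdots$. Then*
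$$\mathbb Ee^{\lambda(U;V)}=\prod_{i\ge1}(1-\sigma_i^2)^{-1}.$$

*(iii) With $U,V$ as in (ii), let $E=\{1,\ldots,B\}$ and $0<\nu_1(b)<\infty$. Draw a pair $(b,y)$ from $\nu$ conditioned on its first coordinate being $b$. If $y\in E'$, redraw the first coordinate from its conditional law given $y$. Let $e_b$ be the probability that either $y\notin E'$ or the new coordinate lies outside $\{b,\ldots,B\}$. Then $\mathbb Ee^{\lambda(U;V)}\le\prod_be_b^{-1}$.*

Let $\varphi_a$ be the $N(0,a)$ density, and write $\varphi=\varphi_1$. For $L\ge1$, let $\gamma_L$ be the joint law of a uniform point of $(0,L]$ and its position after a standard normal displacement. Let $\Phi_L$ be the operator on $\mathrm L^2(0,L]$ with kernel $\varphi(x-y)$. Define
$$u_L(\rho)=\sum_{k\ge0}e^{-\rho L}\frac{(\rho L)^k}{k!}I_k(\gamma_L),\qquad u_L(\infty)=\tfrac12\log\mathcal D(\gamma_L),\qquad v_L(\infty)=-\tfrac12\log\det(1-\Phi_L^2).$$

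**Lemma 3.2.** *Fix $L\ge1$ and let $\rho_m\to\rho\in(0,\infty]$.*

*(i) Let the laws $\gamma^{(m)}$ on $(0,L]\times\mathbb R$ converge weakly to $\gamma_L$, with $\sum_i\sigma_i^2(\gamma^{(m)})\to\sum_i\sigma_i^2(\gamma_L)$. Let $N_m$ be Poisson$(\rho_mL)$. Then $\limsup\mathcal D(\gamma^{(m)})<\infty$ and $\mathbb EI_{N_m}(\gamma^{(m)})\to u_L(\rho)$.*

*(ii) Take Poisson processes on $\mathbb R^2$ with intensities $\rho_m\nu_m$. Suppose that $\nu_m(E\times E')\to\int_E\int_{E'}\varphi(y-x)\,dy\,dx$ whenever one of $E,E'$ is a subinterval of $(0,L]$ and the other is such a subinterval or $\mathbb R$. Let $U,V$ be the processes of first and second coordinates lying in $(0,L]$. Then $\liminf I(U;V)\ge v_L(\rho)$.*

**Lemma 3.3.** *The ratios $u_L(\rho)/L$ and $v_L(\rho)/L$ are bounded over $L\ge1$ and $\rho\in(0,\infty]$. For each such $\rho$, both tend to $\iota(\rho)$ as $L\to\infty$.*

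These three lemmas are proved in the appendix.

**Proof of Lemma 2.2:** The points $2\sqrt{t\Delta_i}$ form a Poisson process $X$ on $(0,\infty)$ with intensity $\rho(s)=(\ell/s)^\beta$. A point at $s$ receives the count $j$ with the Poisson$(s^2/4)$ probability, which we denote by $\pi_s(j)$.

As a function of $s$, $\pi_s(j)$ is unimodal, with maximum $O((1+j)^{-1/2})$ at $s=2\sqrt j$. So for every bounded interval $W$,
$$\sum_{j\ge0}\sup_{s\in W}\pi_s(j)\le C(1+|W|). \tag{3.1}$$

Apply Lemma 3.1(ii) to the pairs $(s,j)$, using either all of them or only those with $s\in E$. Let $E'$ be a set of positive integers with $\pi_s(E')\le\vartheta<1$ for all $s\in E$. The Cauchy–Schwarz inequality gives $\sigma_1^2\le\vartheta$. Also
$$\sum_i\sigma_i^2=\sum_{j\in E'}\frac1{\nu_2(j)}\int_E\pi_s(j)^2\rho(s)\,ds\le\sum_{j\in E'}\sup_{s\in E}\pi_s(j).$$
Hence
$$\log\mathbb Ee^{\lambda(U;V)}\le\frac1{1-\vartheta}\sum_{j\in E'}\sup_{s\in E}\pi_s(j). \tag{3.2}$$

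*Decomposition for the upper bound.* Choose $L\ge1$ and $R'>0$. Let $B\ge0$ be the least integer with $(B+1)L\ge R'$. Put $W_b=(bL,(b+1)L]$ for $0\le b\le B$, and $W_*=((B+1)L,\infty)$. Let $X_b=X\cap W_b$, and let $N=(N_1,\ldots,N_B)$ be the numbers of points in $W_1,\ldots,W_B$.

Let $\mathcal Y_b$ be the unordered collection of the counts given to points of $X_b$. For $1\le b\le B$ we keep all of these counts, including zeros. For $b=0$ and $b=*$ we keep only those in $[1,J]$. Set
$$\chi_b=\lambda(X_b;\mathcal Y_b\mid N_b)\quad(1\le b\le B),\qquad \chi_0=\lambda(X_0;\mathcal Y_0),\qquad\chi_*=\lambda(X_*;\mathcal Y_*).$$

We have $\lambda_t=\lambda(N;\mathbf Y)+\lambda(X;\mathbf Y\mid N)$. Given $N$, the pairs $(X_b,\mathcal Y_b)$ are independent, and $\mathbf Y$ is a function of the $\mathcal Y_b$. So (2.6) gives
$$\lambda_t=\lambda(N;\mathbf Y)+\chi_0+\sum_{b=1}^B\chi_b+\chi_*+\xi,\qquad\text{with }\mathbb Ee^\xi\le1. \tag{3.3}$$
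We estimate the terms in turn.

*The block numbers.* Use Lemma 3.1(iii), with the block label as first coordinate and $E'=\{1,\ldots,J\}$. Since $\rho$ is decreasing, a point of $W_b$ lies in $(bL,bL+1]$ with probability at least $1/L$. Such a point receives a count $j\le(bL)^2/4$ with probability bounded below, by the central limit theorem.

Given a count $j\ge1$, the redrawn value of $s^2/4$ is Gamma$(j-\alpha)$. It is at most $j$ with probability bounded below, and the redrawn point then lies below $W_b$. Thus $e_b\ge c/L$, and
$$\mathbb Ee^{\lambda(N;\mathbf Y)}\le(CL)^B. \tag{3.4}$$

*The end blocks.* A point of $W_0$ receives the count $0$ with probability at least $e^{-L^2/4}$. So (3.1) and (3.2) give $\mathbb Ee^{\chi_0}\le C_L$.

If $R'\ge R$, then $\pi_s(j)\le\pi_R(j)$ for $s\in W_*$ and $j\le J$. Since $\pi_R([1,J])$ is bounded away from $1$, (3.2) gives $\mathbb Ee^{\chi_*}\le C$.

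Suppose instead that $R'\ge A\ell$ with $A\ge1$, and put $\eta=\alpha/\beta$. Cut $W_*$ into unit cells and disclose the counts from each cell separately, including zeros and counts above $J$. By Jensen's inequality this can only increase $\mathbb Ee^{\eta\chi_*}$. By Lemma 3.1(i) and (3.1), a cell whose mean number of points is $m\le1$ contributes a factor of at most
$$\sum_{k\ge0}\big(e^{-m}m^k/k!\big)^{1-\eta}C^{\eta k}\le1+C'm^{1-\eta}.$$
Since $\beta(1-\eta)=1+\alpha$, summing over the cells gives
$$\log\mathbb Ee^{\eta\chi_*}\le C(1+\ell A^{-\alpha}). \tag{3.5}$$

*The middle blocks.* Let $\gamma^{(b)}$ be the law of $(s-bL,\,2\sqrt j-bL)$ for one point of $W_b$. It does not depend on $\ell$, and it has a strictly positive density with respect to the product of its marginals.

By Stirling's formula, $\sqrt j\,\pi_s(j)-\varphi(2\sqrt j-s)\to0$ as $s\to\infty$, uniformly for bounded $2\sqrt j-s$. Hence $\gamma^{(b)}\to\gamma_L$ weakly as $b\to\infty$. Moreover, with $s$ a random point of $W_b$,
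$$\sum_{i\ge0}\sigma_i^2(\gamma^{(b)})=\sum_{j\ge0}\frac{\mathbb E\,\pi_s(j)^2}{\mathbb E\,\pi_s(j)}\to\int_{\mathbb R}\frac{\int_0^L\varphi(y-x)^2dx}{\int_0^L\varphi(y-x)\,dx}\,dy=\sum_{i\ge0}\sigma_i^2(\gamma_L).$$
To justify this limit, note that the terms with $2\sqrt j$ within distance $z$ of $W_b$ form a Riemann sum. Each remaining term is at most $\sup_{s\in W_b}\pi_s(j)$. These terms therefore total at most two Poisson tail probabilities, which are uniformly small for large $z$.

Lemmas 3.1(i) and 3.2(i) now give
$$\sup_b\mathbb Ee^{\pm\chi_b}\le C_L,\qquad \mathbb E\chi_b\to u_L(\rho)\ \text{ as }b\to\infty,\ \rho(bL)\to\rho\in(0,\infty]. \tag{3.6}$$

Part (ii) of the lemma follows by taking $L=1$ and $R'=w$, and applying Hölder's inequality to the five terms in (3.3).

*Decomposition for the lower bound.* Suppose $R'\le R$. For $1\le b<B$ let
$$\chi_b'=\lambda\big(X_b;\,(Y_j:2\sqrt j\in W_b)\big).$$
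The $Y_j$ are independent Poisson variables. Under the product of the laws of $X$ and $\mathbf Y$, the $e^{\chi_b'}$ are therefore independent with mean $1$. By (2.6),
$$\mathbb E\exp\Big(\sum_b\chi_b'-\lambda_t\Big)\le1. \tag{3.7}$$

A point of $W_b$ has $2\sqrt j\notin W_b$ with probability at least $c_L>0$, so (3.2) applies to $\chi_b'$. Lemma 3.2(ii) applies as well, by the normal approximation above and the formula $\mathbb EY_j=\alpha t^\alpha\Gamma(j-\alpha)/j!\sim\rho(2\sqrt j)/\sqrt j$. We obtain
$$\sup_b\mathbb Ee^{\pm\chi'_b}\le C_L,\qquad\liminf\mathbb E\chi'_b\ge v_L(\rho)\ \text{ as }b\to\infty,\ \rho(bL)\to\rho\in(0,\infty]. \tag{3.8}$$

*Concentration.* The $\chi_b$ are independent, but the $\chi_b'$ are not. For the latter we use an inequality of Finner (1992): if $g_b\ge0$ are functions of independent random elements, and each element enters at most two of them, then $\mathbb E\prod g_b\le\prod(\mathbb Eg_b^2)^{1/2}$.

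Split the Poisson process of pairs according to the blocks containing $s$ and $2\sqrt j$. The pieces are independent, and each enters at most two of the $\chi_b'$. By the moment bounds in (3.6) and (3.8), each of the sums $\Sigma=\sum_{b=1}^B\chi_b$ and $\Sigma=\sum_{b=1}^{B-1}\chi_b'$ therefore satisfies
$$\mathbb Ee^{z(\Sigma-\mathbb E\Sigma)}\le e^{C_LBz^2},\qquad|z|\le1/4. \tag{3.9}$$

*Proof of (i).* If (i) failed, there would be a sequence with $w\to\infty$ along which $w^{-1}$ times the logarithm of the probability tends to $0$. Passing to a subsequence, we may suppose that $R/\ell\to a\in[0,\infty]$. So it suffices to prove exponential decay along such sequences.

If $a<\infty$, take $R'=R$. If $a=\infty$, take $R'=A\ell$, with $A$ so large that eventually $F(\ell,R)-F(\ell,R')\le\varepsilon w$ and the right side of (3.5) is below $\eta\varepsilon w/2$. In both cases $R'/w$ has a finite limit $a'$, and
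$$\rho(wz)\to\bar\rho(z):=(z\min(a,1))^{-\beta}\in(0,\infty],\qquad \frac{F(\ell,R')}w\to\bar F:=\int_0^{a'}\iota(\bar\rho(z))\,dz.$$
By (3.6) with bounded convergence, and (3.8) with Fatou's lemma,
$$\frac1w\sum_{b=1}^B\mathbb E\chi_b\to\int_0^{a'}\frac{u_L(\bar\rho(z))}L\,dz,\qquad\liminf\frac1w\sum_{b=1}^{B-1}\mathbb E\chi'_b\ge\int_0^{a'}\frac{v_L(\bar\rho(z))}L\,dz.$$

By Lemma 3.3 we can fix $L$ so large that both integrals are within $\varepsilon$ of $\bar F$, and also $a'L^{-1}\log(CL)<\varepsilon/2$. Markov's inequality then shows that each of $\lambda(N;\mathbf Y)$, $\chi_0$, $\chi_*$ and $\xi$ exceeds $\varepsilon w$ with probability exponentially small in $w$. The same holds for $\sum\chi_b'-\lambda_t$ by (3.7), and for both deviations $|\Sigma-\mathbb E\Sigma|$ by (3.9).

Outside these events, $|\lambda_t-F(\ell,R)|\le8\varepsilon w$ for large $w$. Since $\varepsilon$ is arbitrary, (i) follows. □

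## 4. The Ewens and Pitman Sampling Formulae

### 4.1 The Ewens Sampling Formula

Under $\mathrm{PD}(\theta)$ the species are so few that the cost of matching them is negligible, and a direct argument gives the fluctuations too.

**Theorem 4.1.** *For $\mathrm{PD}(\theta)$, $\theta>0$,*
$$\Lambda_n=\tfrac12\sum_{j=1}^nM_{jn}\log j+O_P(\log n\log\log n). \tag{4.1}$$
*Consequently*
$$\Big(\frac{\Lambda_n-\frac\theta4\log^2n}{\sqrt{(\theta/12)\log^3n}},\ \frac{K_n-\theta\log n}{\sqrt{\theta\log n}}\Big)$$
*converges in distribution to a standard bivariate normal vector with correlation $\sqrt3/2$.*

**Proof of Theorem 4.1:** List the $p_i$ in size-biased order, which does not alter $f(\cdot\mid\mathbf p)$. Then $\mathbb E\sum_{i>d}p_i=(\theta/(1+\theta))^d$. Choose $d=O(\log n)$ so that $n$ times this quantity tends to $0$. Let $n_i$ be the number of sampled individuals of species $i$. The event $E=\{n_i=0\text{ for all }i>d\}$ has probability tending to $1$.

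Let $g=n!\prod_ip_i^{n_i}/n_i!$ be the probability of the labelled counts. Clearly $g\le f(\mathbf Z_{nn}\mid\mathbf p)$. At most $d!$ count vectors supported on $\{1,\ldots,d\}$ share a spectrum. So by (2.7), $f(\mathbf Z_{nn}\mid\mathbf p)\le n\,d!\,g$ on $E$, except with probability at most $1/n$.

On $E$, Stirling's formula gives
$$-\log g=\tfrac12\sum_jM_{jn}\log j+\sum_in_i\log\frac{n_i}{np_i}+O(\log n).$$
The second sum is nonnegative, and on $E$ it is at most
$$\sum_{i\le d}\frac{(n_i-np_i)^2}{np_i}+n\sum_{i>d}p_i,$$
which has mean $O(\log n)$.

Ewens' formula is
$$f(\mathbf Z_{nn})=\frac{n!\,\Gamma(\theta)}{\Gamma(n+\theta)}\prod_j\frac{(\theta/j)^{M_{jn}}}{M_{jn}!}.$$
On $E$ we have $K_n\le d$, so $-\log f(\mathbf Z_{nn})=\sum_jM_{jn}\log j+O(d\log d)$. Combining these estimates proves (4.1).

Hansen (1990) showed that $(\sum_{j\le n^u}M_{jn}-\theta u\log n)/\sqrt{\theta\log n}$, $0\le u\le1$, converges weakly to a standard Brownian motion $\mathcal B$. Now
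$$\sum_jM_{jn}\log j=\log n\int_0^1\sum_{j>n^u}M_{jn}\,du.$$
The vector in the theorem therefore converges to $(\sqrt3\int_0^1u\,d\mathcal B(u),\ \mathcal B(1))$, which has the stated law. □

### 4.2 The Pitman Sampling Formula

Let $\Pi_n$ be the partition of $\{1,\ldots,n\}$ by species. A prediction rule gives probabilities that the next individual belongs to each species already seen, or to a new one. Multiplying these probabilities gives a mass function $g_n$ for $\Pi_n$. Then
$$\mathcal R_n(g_n)=\log\frac{\mathbb P(\Pi_n\mid\mathbf p)}{g_n(\Pi_n)}$$
is the cumulative logarithmic loss of the rule, less that of an observer who knows the ranked frequencies. Here $\mathbb P(\Pi_n\mid\mathbf p)$ is the conditional probability of the observed partition.

**Theorem 4.2.** *Assume (2.2). For every nonrandom sequence of mass functions $g_n$,*
$$\liminf_{n\to\infty}\mathcal R_n(g_n)/K_n^{1/\beta}\ge c_\alpha\quad\text{a.s.}$$
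*The ratio converges to $c_\alpha$ a.s. when $g_n$ is Pitman's formula with the same $\alpha$ and any $\theta>-\alpha$.*

**Proof of Theorem 4.2:** Given its spectrum, $\Pi_n$ is uniformly distributed, whatever $\mathbf p$ is. So $\mathcal R_n(g_n^*)=\Lambda_n$ when $g_n^*$ is the true unconditional mass function of $\Pi_n$. By (2.7) and Borel–Cantelli, $g_n(\Pi_n)\le n^2g_n^*(\Pi_n)$ eventually. Theorem 2.1(i) now gives the inequality.

The last assertion holds a.s. under $\mathrm{PD}(\alpha,\theta)$ by Theorem 2.1(i). That law is equivalent to $\mathrm{PD}_\alpha$, so the assertion also holds under (2.2). □

**Remark.** Under (2.2) and (2.3), the mutual information between population and spectrum is asymptotic to $c_\alpha\mathbb E(S^q)\,n^{\alpha q}$, with $q=1/\beta$. For $\mathrm{PD}(\alpha,\theta)$ and $\mathrm{PD}_\alpha^{(r)}$ respectively, $\mathbb ES^q$ equals
$$\frac{\Gamma(\theta+1)\,\Gamma(\theta/\alpha+q+1)}{\Gamma(\theta/\alpha+1)\,\Gamma(\theta+\alpha q+1)}\qquad\text{and}\qquad\frac{\Gamma(1-\alpha)^q\,\Gamma(r+q)}{\Gamma(\alpha q)\,\Gamma(r)}\int_0^\infty\frac{x^{\alpha q-1}\,dx}{\Psi(x)^{r+q}},$$
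where $\Psi(x)=1+\alpha\int_0^1(1-e^{-xz})z^{-\alpha-1}dz$. The first is the usual tilted Mittag-Leffler moment. The second follows because, given $G$, the sum $\sum_i(1+\Gamma_i/G)^{-1/\alpha}$ has Laplace transform $e^{-G(\Psi-1)}$.

## 5. Other Limits

Suppose that $\mathcal N_n$ populations are drawn independently from a law satisfying (2.2), and that their frequencies are made known to us. One of them is chosen uniformly and sampled, and we see only $\mathbf Z_{nJ_n}$. Let $s_n$ be the largest attainable probability of naming the right population, averaged over the draw of the populations.

**Theorem 5.1.** *(i) If $J_n=n$ and $n^{-\alpha/\beta}\log\mathcal N_n\to z\in(0,\infty)$, then $s_n\to\mathbb P(c_\alpha S^{1/\beta}>z)$.*

*(ii) Suppose $\log^2n\ll J_n\ll n^{2\alpha/\beta}$ and $J_n^{-1/2}\log\mathcal N_n\to z$. Then $s_n\to1$ if $z<\zeta(3/2)/(2\sqrt\pi)$, and $s_n\to0$ if $z>\zeta(3/2)/(2\sqrt\pi)$.*

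**Proof of Theorem 5.1:** Write $\Lambda=\Lambda_{nJ_n}$. For $x>0$ we have the coding bounds of Shannon (1957) and Verdú & Han (1994):
$$\mathbb P(\Lambda>\log\mathcal N_n+x)-e^{-x}\le s_n\le\mathbb P(\Lambda>\log\mathcal N_n-x)+e^{-x}.$$
For the first, name any population whose likelihood ratio exceeds $\mathcal N_ne^x$. By Markov's inequality, each wrong population qualifies with probability at most $e^{-x}/\mathcal N_n$. For the second, sum $f(\mathbf z\mid\mathbf p)/\mathcal N_n\le e^{-x}f(\mathbf z)$ over those parts of the disjoint decision regions where it holds.

Take $x=\log n$ and apply Theorem 2.1, noting that $S$ has a continuous distribution. □

## 6. Discussion

Maller & Shemehsavar (2023, 2026) give limit laws for the spectrum averaged over the population. For a fixed population, normal limits for finitely many components go back to Karlin (1967); see also Barbour & Gnedin (2009). Wang (2026) studies $K_n$ in the Ewens–Pitman model conditionally on the frequencies. Theorem 2.1 compares the conditional and averaged laws directly, for up to all $n$ components. The parameters $\theta$ and $r$ affect its leading term only through $S$. In the range of part (ii), neither they nor $\alpha$ affect it at all.

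Theorems 2.1 and 4.2 are species sampling counterparts of the parametric results of Clarke & Barron (1990) and Rissanen (1984). In information theory $\Pi_n$ is called a pattern (Orlitsky, Santhanam & Zhang 2004). The bounds of Acharya, Das & Orlitsky (2012) and Acharya et al. (2013) imply that $\mathbb E\Lambda_n$ is at most $n^{1/3}$ times a power of $\log n$, for every prior. Our exponent $\alpha/(1+2\alpha)$ is smaller, and approaches $1/3$ as $\alpha\uparrow1$. Santhanam, Sarwate & Woo (2014) study the redundancy of the Ewens and Pitman rules. We know of no earlier determination of the order of $\mathbb E\Lambda_n$ under $\mathrm{PD}(\alpha,\theta)$ with $\alpha>0$.

The scale $n^{\alpha/(1+2\alpha)}$ occurs, up to logarithms, in Dyer & Owen (2012), as the number of leading species that a sample from Zipf's law ranks correctly. It is smaller than the scale $n^{\alpha/(1+\alpha)}$ that appears in bounds for the entropy of a power law spectrum (Hao & Orlitsky 2020).

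A single block in Section 3 is an instance of the "broken sample" problem of Bai & Hsing (2005). The identity in Lemma 3.1(i), and Gaussian limits of the kind used in Lemma 3.2(i), are known in that literature; see also Harchaoui, Liu & Pal (2024), Han & Niles-Weed (2024) and Jiao, Wu & Xu (2025). Lemma 3.1(ii) is a standard Fock space trace computation, and the proof of Lemma 3.1(iii) uses a form of the matrix-tree theorem. The additional work here lies in joining the blocks with errors uniform in the density of species, and with enough concentration to return to fixed $n$.

Three questions remain open here. We have no closed form for $\iota(\rho)$ at finite $\rho$, and hence none for $c_\alpha$. The range $J=O(\log^2n)$ is not covered, because the error in (2.10) is no longer negligible there. Finally, the results hold for almost every population, and so say nothing about a prescribed one such as the exact Zipf law.

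## 7. Appendix: Proofs of Lemmas 2.1 and 3.1–3.3

### 7.1 Proof of Lemma 3.1

(i) Let $\kappa$ be the density of $\gamma$. The likelihood ratio of $(U_k,V_k)$ is the average of $\prod_i\kappa(x_i,y_{\pi(i)})$ over permutations $\pi$. This is the kernel of the $k$th symmetric tensor power of $\kappa$. Its singular values are the products of $k$ terms from $\sigma_0,\sigma_1,\ldots$, with repetition allowed.

The quantity $\mathbb Ee^\lambda$ is the second moment of the likelihood ratio under the product law, which is the squared Hilbert–Schmidt norm of this kernel. It therefore equals $h_k(1,\sigma_1^2,\sigma_2^2,\ldots)$. The stated identity and both bounds follow.

(ii) For bounded $g$ supported on a set of finite intensity, let
$$\mathcal E_U(g)=e^{-\int g\,d\nu_1}\prod_{x\in U}(1+g(x)),$$
and define $\mathcal E_V$ likewise. These are the exponential vectors in the Fock space representation of square integrable Poisson functionals, and their span is dense (Last & Penrose 2018, Chapter 18). The generating functional of the pair process gives
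$$\mathbb E\,\mathcal E_U(g)\mathcal E_V(g')=\exp\int_{E\times E'}g(x)g'(y)\,d\nu.$$

So conditional expectation from functions of $U$ to functions of $V$ acts on the $d$th chaos as the $d$th symmetric tensor power of the kernel. Its squared Hilbert–Schmidt norm is $\sum_dh_d(\sigma_1^2,\ldots)=\prod_i(1-\sigma_i^2)^{-1}<\infty$. The conditional expectation operator thus has a square integrable kernel, and that kernel is the likelihood ratio.

(iii) Let $\mathsf P(b,b')$ be the probability that $y\in E'$ and the redrawn coordinate is $b'$. The $\sigma_i^2$ are the eigenvalues of this substochastic matrix.

Choose $\phi(b)$ independently for each $b$, equal to $b'$ with probability $\mathsf P(b,b')$ and to a cemetery state otherwise. Let $\mathsf P_\phi$ be the corresponding $0$–$1$ matrix. The determinant is linear in each row, so $\det(1-\mathsf P)=\mathbb E\det(1-\mathsf P_\phi)$.

The last determinant is $1$ if $\phi$ has no cycle, and $0$ otherwise. There is no cycle when every $\phi(b)$ is either less than $b$ or the cemetery. Hence $\det(1-\mathsf P)\ge\prod_be_b$. If this product is positive then $\sigma_1<1$ and (ii) applies. Otherwise there is nothing to prove. □

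### 7.2 Proof of Lemma 3.2

(i) Partition each coordinate into finitely many nondegenerate intervals, and use a bar for the resulting discretised law. Discretisation compresses the kernel, so it cannot increase any singular value.

Given $\delta>0$, martingale convergence lets us choose the partitions so that
$$\sum_i\big(\sigma_i^2(\gamma)-\sigma_i^2(\bar\gamma)\big)<\delta$$
for $\gamma=\gamma_L$. By the hypotheses, the same inequality then holds for $\gamma=\gamma^{(m)}$ when $m$ is large. In particular $\sigma_1^2(\gamma^{(m)})\le\sigma_1^2(\gamma_L)+2\delta$, which is below $1$ for small $\delta$. So for all these laws $\mathcal D(\gamma)$ is bounded, and $\mathcal D(\gamma)-\mathcal D(\bar\gamma)=O(\delta)$.

Under the product law, the likelihood ratio of the discretised data is a conditional expectation of the full likelihood ratio. Their squared $\mathrm L^2$ distance is therefore the difference of their second moments. By Lemma 3.1(i) this is at most $\mathcal D(\gamma)-\mathcal D(\bar\gamma)$, for every $k$. For $x,y\ge0$,
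$$|x\log x-y\log y|\le C\big(|x-y|^{1/2}+|x-y|(x+y)^{1/2}\big).$$
It follows that $I_k(\gamma)-I_k(\bar\gamma)=O(\delta^{1/4})$, uniformly in $k$.

It remains to treat the discretised laws. For fixed $k$, $I_k(\bar\gamma^{(m)})\to I_k(\bar\gamma_L)$ by continuity. Now let $k\to\infty$ with $m$. The data are the row and column totals of a contingency table. With one row and one column omitted, these totals form a lattice random walk with bounded steps. The steps include $0$ and every unit vector, each with probability bounded below. The multivariate local limit theorem therefore holds uniformly in $m$.

Under the product law, the likelihood ratio then converges in distribution to that of two Gaussian vectors with canonical correlations $\sigma_i(\bar\gamma_L)$, $i\ge1$. The likelihood ratios are bounded in $\mathrm L^2$, so the informations converge to the Gaussian value $\frac12\log\mathcal D(\bar\gamma_L)$.

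Let $\delta\downarrow0$, and then average over $N_m$ using the bound $I_k\le\log\mathcal D$. This proves (i).

(ii) Count the points of $U$ and $V$ in the cells of a finite partition of $(0,L]$ into intervals. If $\rho<\infty$, these counts converge jointly in distribution to those of the model (2.4). If $\rho=\infty$, they converge after centering and norming to Gaussian vectors. The canonical correlations of those vectors are the singular values of $\Phi_L$ compressed to step functions.

Mutual information is lower semicontinuous under weak convergence, and discretisation does not increase it. Refining the partition gives the result. □

### 7.3 Proof of Lemmas 2.1 and 3.3

Put
$$\iota_*=\frac12\sum_{k\ge1}\frac{\varphi_{2k}(0)}k=\frac12\sum_{k\ge1}\frac1{k\sqrt{4\pi k}}=\frac{\zeta(3/2)}{4\sqrt\pi}.$$

*The case $\rho=\infty$.* The trace of $\Phi_L^{2k}$ is $L\varphi_{2k}(0)$ times the probability that a $2k$-step Gaussian bridge, started uniformly in $(0,L]$, stays in that interval. For fixed $k$ this probability tends to $1$ as $L\to\infty$. Expanding the logarithm of the determinant gives $v_L(\infty)/L\le\iota_*$ and $v_L(\infty)/L\to\iota_*$.

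The numbers $\sigma_i^2(\gamma_L)$, $i\ge0$, are the eigenvalues of the symmetric Markov kernel
$$G_L(x,x')=\int_{\mathbb R}\frac{\varphi(y-x)\varphi(y-x')}{m(y)}\,dy,\qquad m(y)=\int_0^L\varphi(y-x)\,dx\le1,$$
on $(0,L]$. Since $1/m\ge1$, the operator $G_L-\Phi_L^2$ is positive semidefinite.

Write $\operatorname{tr}G_L$ as an integral over $y$. The integrand is at most $\sup_{x\in(0,L]}\varphi(y-x)$, and it approaches $\varphi_2(0)$ for $y$ inside the interval and far from its ends. So $\operatorname{tr}G_L\le CL$ and $\operatorname{tr}G_L=L\varphi_2(0)+o(L)$. Thus $G_L-\Phi_L^2$ has trace norm $o(L)$. Both operators are contractions, so for each $k$,
$$L^{-1}\sum_{i\ge1}\sigma_i^{2k}\to\varphi_{2k}(0). \tag{7.1}$$

To sum (7.1) over $k$ we need control of the eigenvalues near $1$. The reflected Gaussian kernel
$$\Theta_L(x,x')=\sum_{l\in\mathbb Z}\big[\varphi_2(x-x'+2lL)+\varphi_2(x+x'+2lL)\big]$$
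is symmetric and Markov on $(0,L]$, with eigenvalues $e^{-\pi^2i^2/L^2}$, $i\ge0$. The absolute values of its arguments form four progressions of step $2L\ge2$, each starting at or above $|x-x'|$. Hence
$$\Theta_L(x,x')\le6\varphi_2(x-x')\le6G_L(x,x').$$

Comparing the Dirichlet forms of the two kernels and using the min–max principle gives $1-\sigma_i^2\ge\frac16(1-e^{-\pi^2i^2/L^2})$. Therefore
$$\sum_{i\ge1}\sigma_i^{2k}\le\sum_{1\le i\le L}e^{-cki^2/L^2}+e^{-c(k-1)}\operatorname{tr}G_L\le CL/\sqrt k.$$
Since $u_L(\infty)=\frac12\sum_kk^{-1}\sum_{i\ge1}\sigma_i^{2k}$, dominated convergence and (7.1) give $u_L(\infty)/L\to\iota_*$. Jensen's inequality and Lemma 3.1(i) also give $u_L(\rho)\le2u_L(\infty)\le CL$ for every $\rho$.

*The case $\rho<\infty$.* Divide $(0,BL]$ into $B$ blocks of length $L$, and let $N$ be the vector of the numbers of points of $X$ in them. By the chain rule and data processing, as in (3.3),
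$$v_{BL}(\rho)\le I\big(N;X'\cap(0,BL]\big)+B\,u_L(\rho). \tag{7.2}$$
A uniform point of a block, displaced twice, ends below that block with probability at least $c/L$. So Lemma 3.1(iii) bounds the first term by $B\log(CL)$. Letting $B\to\infty$ gives, for all $\rho<\infty$,
$$v_L(\rho)\le L\,\iota(\rho)\le u_L(\rho)+\log(CL). \tag{7.3}$$
In particular $\iota$ is bounded.

We next show that, uniformly for $\rho$ in compact subsets of $(0,\infty)$,
$$u_L(\rho)\le v_L(\rho)+O(\log L)\qquad\text{as }L\to\infty. \tag{7.4}$$
Divide the points starting in $(0,L]$ into those that remain there and those that leave. Let $I^\circ$ and $I^e$ be the mutual informations between the unordered initial and final positions in these two independent classes. Then $u_L(\rho)\le I^\circ+I^e$.

The number of points that leave is Poisson with mean at most $\rho$. For one such point, the joint density of its two positions is bounded, and each position has bounded mean distance from $\{0,L\}$, uniformly in $L$. Writing mutual information in terms of differential entropies shows that the information carried by one such point is bounded. Hence $I^e=O(1)$.

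The positions in the first class can be recovered from $X\cap(0,L]$ and $X'\cap(0,L]$ once we know two sets of ranks: those of the points that leave and those of the points that enter. Each set selects a Poisson number of points, of mean at most $\rho$, from a Poisson$(\rho L)$ number. Each therefore has entropy $O(\log L)$. So $I^\circ\le v_L(\rho)+O(\log L)$, which proves (7.4).

By (7.3) and (7.4), $u_L/L\to\iota$ locally uniformly on $(0,\infty)$. Each $u_L$ is continuous there, so $\iota$ is too. Also $\iota\ge v_1>0$, because the numbers of points of $X$ and $X'$ in $(0,1]$ are correlated.

For small $\rho$, take $L=1$ in (7.2) and bound the first term by the entropy of $N$. Since $u_1(\rho)\le2u_1(\infty)\rho$, this gives $\iota(\rho)=O(\rho\log(1/\rho))$.

Finally let $\rho\to\infty$ in (7.3). By Lemma 3.2,
$$\frac{v_L(\infty)}L\le\liminf_{\rho\to\infty}\iota(\rho)\le\limsup_{\rho\to\infty}\iota(\rho)\le\frac{u_L(\infty)+\log(CL)}L.$$
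Both bounds tend to $\iota_*$ as $L\to\infty$. Thus $\iota(\infty)=\iota_*$, and both lemmas are proved. □
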